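# Which visual clusters survive validation? A sharp threshold for large fixed point clusters with many Gaussian noise variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hennig and Christlieb (2002) validate a cluster seen in a low-dimensional projection by iterating it to a Mahalanobis fixed point cluster (FPC). We ask how well separated the cluster must be to survive this step. The $n$ data points have a fixed number of arbitrary signal variables together with independent Gaussian noise variables, $p$ variables in total, where $p\to\infty$ and $n/p^{3/2}\to\infty$. For every cutoff, each FPC that holds a fixed proportion of the data comes from a group whose Mahalanobis distance, in the signal variables, to almost all other points is at least $(1-o(1))(2p\log p)^{1/4}$. Conversely, at every fixed level $\alpha<1/2$, a group of proportional size and bounded kurtosis survives if its separation exceeds $(2p\log p)^{1/4}$ by a fixed factor. For two Gaussian clusters with fixed proportions and equal covariance matrices, this determines all FPCs of proportional size up to $o(n)$ points: there is one below the threshold and there are three above it. The exponent $3/2$ in the sample size condition cannot be lowered.

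Key words: Mahalanobis distance, noise variables, cluster validation, Gaussian mixtures, high-dimensional asymptotics

## 1 Introduction

A cluster that is found by eye is found in a few variables, while the dataset usually has many more. Hennig and Christlieb (2002) turn such a visual cluster into a reproducible one by an iteration. The current subset is replaced by the set of all points that are not Mahalanobis outliers with respect to it, until nothing changes. The result is called a fixed point cluster (FPC).

Two details of their analysis of stellar spectra motivate this paper. Ten of the sixteen variables showed no pattern and were removed before the cluster search. Further, two clusters that were plainly visible in a discriminant plot were FPCs at level $\alpha=0.05$, but not at $\alpha=0.01$. So a visible cluster can fail the validation, and one may ask which clusters pass it if the uninformative variables are left in.

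The theory of FPCs known to us does not address this. Hennig (2003) studies consistency in the regression setup, Hennig (2005) compares crisp and fuzzy Mahalanobis FPCs, and Hennig (2008) studies the effect of added points. The dimension is fixed in all of them.

Outside FPC analysis, it is well known that $p$ noise variables make squared distances fluctuate on the scale $\sqrt p$. For this reason, separations of order $p^{1/4}$, up to logarithmic factors, appear as sufficient conditions for distance based clustering (Arora and Kannan, 2005; Dasgupta and Schulman, 2007). Closest to our setting, Archimbaud et al. (2018) show that the Mahalanobis distance loses its ability to single out outliers lying in a fixed subspace as the dimension grows. These results do not determine the fixed points of an iteration in which the subset selects its own covariance matrix.

We obtain matching necessary and sufficient separations, including the constant. The signal dimension is fixed, the noise is Gaussian, $p\to\infty$, and only FPCs containing a fixed proportion of the data are considered. There are three results.

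(1) If $n/p^{3/2}\to\infty$, every such FPC is, up to a small fraction of the points, a randomly thinned group that is isolated at Mahalanobis distance $(1-o(1))(2p\log p)^{1/4}$ in the signal variables. Nothing is assumed about the signal or the cutoff. This is discussed in Section 3.1.

(2) For the same sample sizes and any fixed $\alpha<1/2$, a group with bounded kurtosis that is isolated at distance $(1+\epsilon)(2p\log p)^{1/4}$ survives the iteration. This is discussed in Section 3.2.

(3) For two Gaussian clusters with equal covariance matrices, these results classify all large FPCs on both sides of the threshold. The classification fails if $n/p\to\infty$ and $n\le p^{3/2}/(6\sqrt{\log p})$. This is discussed in Section 4.

The main tool is an expansion of the Mahalanobis distance that holds simultaneously for all subsets of proportional size. It applies even if $n$ is much smaller than the number of parameters of an ellipsoid, which is about $p^2/2$.

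## 2 Fixed point clusters with noise variables

### 2.1 *Definition*

Let $x_1,\dots,x_n\in\mathbb R^p$. For $g\subset\{1,\dots,n\}$, let $m(g)$ be the mean and $\mathbf S(g)$ the covariance matrix, with divisor $|g|$, of the points indexed by $g$. If $\mathbf S(g)$ is nonsingular, put

$$D_g(i)=(x_i-m(g))'\mathbf S(g)^{-1}(x_i-m(g)),\qquad g^+=\{i:\ D_g(i)\le c\}.$$

**Definition 1** *A subset $g$ with nonsingular $\mathbf S(g)$ is an FPC with cutoff $c$ if $g^+=g$. It is an FPC of level $\alpha$ if $c=\chi^2_{p;1-\alpha}$.*

The fixed point algorithm is $g^{j+1}=(g^j)^+$. Hennig and Christlieb (2002, Theorem 2 and its proof) show the following. If $c>p$ and no singular covariance matrix occurs, then the algorithm reaches an FPC in finitely many steps, and

$$T(g)=\det\mathbf S(g)\,\exp\Big(-(c-p)\sum_{i=1}^{|g|}\frac1{i-1/2}\Big)\tag{1}$$

never increases along the way.

### 2.2 *The model*

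We make the following assumption.

**(M)** $x_i=(y_i,z_i)$, where $y_1,\dots,y_n\in\mathbb R^k$ are nonrandom and $z_1,\dots,z_n$ are independent $N_q(0,\mathbf I)$, $q=p-k$. The dimension $k\geq1$ is fixed, $p\to\infty$, and $n/p^{3/2}\to\infty$.

The signal $y_1,\dots,y_n$ is what the analyst sees on the screen. It is arbitrary and may change with $p$. FPCs are affine invariant, so the observed variables may be any invertible affine transformation of the $x_i$.

Let $m_y(g)$ and $\mathbf S_y(g)$ be the mean and covariance matrix of the signal over $g$. The squared Mahalanobis distance in the signal variables is

$$d_g(i)=\sup_{a}\frac{(a'(y_i-m_y(g)))^2}{a'\mathbf S_y(g)a},$$

where $0/0=0$ and a positive number divided by $0$ is $\infty$. The noise enters the results only through

$$\xi_i=\frac{\|z_i\|^2-q}{\sqrt{2q}},\qquad N(\tau)=\{i:\ \xi_i\le\tau\}.$$

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\rho(\tau)=\tau+\varphi(\tau)/\Phi(\tau)$. The derivative of $\rho$ is the variance of a truncated standard Gaussian, so $0<\rho'<1$. The range of $\rho$ is $(0,\infty)$. For fixed $\alpha\in(0,1/2)$ define

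$$u=\Phi^{-1}(1-\alpha),\qquad \zeta=\rho^{-1}(u).$$

For $\alpha=0.05$, $\zeta\approx1.51$ and $\Phi(\zeta)\approx0.93$. Finally, put

$$L=\sqrt{2p\log p}.$$

The symmetric difference of sets is written $\ominus$, and "w.h.p." means with probability tending to one. A random quantity is called $o(a_n)$ if its supremum over all subsets, cutoffs and thresholds under consideration, divided by $a_n$, tends to zero in probability.

## 3 The separation threshold

### 3.1 *Which fixed point clusters exist*

**Theorem 2** *Assume (M) and let $\delta,\epsilon\in(0,1)$. There is a constant $M$ such that w.h.p. the following holds for all cutoffs $c$ and all FPCs $g$ with $|g|\ge\delta n$, where $C=\{i: d_g(i)\le M\}$.*

*(a) All but at most $\epsilon n$ of the points $i\notin C$ satisfy $d_g(i)\ge(1-\epsilon)L$ and $d_C(i)\ge(1-\epsilon)L$.*

*(b) $|g\ominus(C\cap N(\tau))|\le\epsilon n$ for some $\tau$. For FPCs of a fixed level $\alpha<1/2$ one can take $\tau=\zeta$.*

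Thus a large FPC consists of a strongly isolated group $C$, from which points are deleted according to the length of their noise vector alone.

### 3.2 *Which candidates survive*

**Theorem 3** *Assume (M), and fix $\alpha<1/2$ and $\delta,\epsilon\in(0,1)$. Let $C$ be a nonrandom set with $|C|\ge\delta n$ and nonsingular $\mathbf S_y(C)$ such that*

$$\sum_{i\in C}d_C(i)^2=O(n),\qquad \sum_{i\notin C:\ d_C(i)<(1+\epsilon)L}(1+d_C(i))=o(n).\tag{2}$$

*Let $g^0\subset C$ be nonrandom with $|g^0|\ge\delta n$ and $\delta\,\mathbf S_y(C)\preceq\mathbf S_y(g^0)\preceq(1+o(1))\mathbf S_y(C)$, for example $g^0=C$. Then w.h.p. the algorithm of level $\alpha$ started at $g^0$ reaches an FPC $g$, and $|g\ominus(C\cap N(\zeta))|=o(n)$.*

The first condition in (2) bounds the kurtosis of the group. The second holds in particular if $d_C(i)\ge(1+\epsilon)L$ for all $i\notin C$, and it also allows a few stray points. All proofs are given in the appendix.

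### 3.3 *Discussion*

The constant has a simple heuristic explanation. Suppose that a second group lies at squared distance $\theta L$ from $C$. One step of the algorithm admits those of its points whose noise vector is unusually short. They form a fraction of about $p^{-\theta^2/2}$, which tends to zero for every $\theta>0$, so the first step is nearly perfect.

However, each admitted point contributes about $\sqrt p$, up to a logarithmic factor, to the sum of squares of the signal. The variance of the cluster therefore grows by about $p^{(1-\theta^2)/2}$. For $\theta>1$ this is negligible. For $\theta<1$ the cluster stretches towards the second group and absorbs it.

The level does not enter the leading term of the threshold. Since Theorem 2 holds for all cutoffs at once, even a data dependent cutoff cannot rescue a large cluster with smaller separation.

## 4 Two Gaussian clusters

### 4.1 *Classification*

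Let the $x_i$ be independent with distribution

$$\pi N_p(a_1,\boldsymbol\Sigma)+(1-\pi)N_p(a_2,\boldsymbol\Sigma),\qquad \Delta^2=(a_1-a_2)'\boldsymbol\Sigma^{-1}(a_1-a_2),$$

with fixed $\pi\in(0,1)$. Let $C_1,C_2$ be the index sets of the two components. After an affine transformation, the data have the form in (M) conditionally on the signal. Here $k=1$ and $y_i=\Delta\,1[i\in C_2]+w_i$, with independent standard Gaussian $w_i$.

**Corollary 4** *Let $p\to\infty$ and $n/p^{3/2}\to\infty$, and fix the level $\alpha<1/2$ and $\delta\in(0,1)$. The following holds w.h.p.*

*(a) If $\limsup\Delta^2/L<1$, every FPC with at least $\delta n$ points differs from $N(\zeta)$ in $o(n)$ points. From every starting set with at least $\delta n$ points, the algorithm reaches an FPC that differs from $N(\zeta)$ in $o(n)$ points.*

*(b) If $\liminf\Delta^2/L>1$, every FPC with at least $\delta n$ points differs in $o(n)$ points from one of $C_1\cap N(\zeta)$, $C_2\cap N(\zeta)$ and $N(\zeta)$. FPCs of these three kinds are reached from $C_1$, $C_2$ and the whole dataset, respectively.*

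The set $N(\zeta)$ is independent of the component labels. In case (a) the outcome is therefore reproducible but asymptotically unrelated to the clusters, even if the algorithm is started at a true component.

This can happen for very well separated data. If $n=p^2$ and $5\sqrt{\log p}\le\Delta\le p^{1/4}$, the signal variable w.h.p. shows an empty gap between the components, and yet case (a) applies. For comparison, two spherical components of equal weight can be recovered exactly from unlabeled data of this size once $\Delta^2$ exceeds a constant multiple of $\log n$ (Ndaoud, 2022).

### 4.2 *The sample size*

For slightly smaller samples, the classification fails already for $\Delta=0$.

**Proposition 5** *Let the $x_i$ be independent $N_p(0,\mathbf I)$, where $p\to\infty$, $n/p\to\infty$ and $n\le p^{3/2}/(6\sqrt{\log p})$. Fix $\alpha<1/2$ and $\delta\in(0,1)$. There is $\delta'>0$ such that, for any nonrandom $C$ with $|C|\ge\delta n$, w.h.p. the dataset has an FPC $g\subset C$ of level $\alpha$ with $|g|\ge\delta'n$.*

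So an arbitrary half of a homogeneous dataset contains a large FPC, and the exponent $3/2$ in (M) is the smallest possible. Lederman et al. (2026) find a related abundance of fixed points for the $k$-means algorithm in high dimensions.

## 5 Conclusion

Under model (M), validation by FPCs retains large groups of bounded kurtosis that are isolated at Mahalanobis distance $(1+\epsilon)(2p\log p)^{1/4}$. No large FPC corresponds to a group whose separation is smaller than $(2p\log p)^{1/4}$ by a fixed factor. Removing uninformative variables, as was done for the spectra data, therefore changes which clusters exist.

The results are asymptotic and give no numerical threshold for a dimension as small as 16. They also do not cover FPCs of $o(n)$ points, non-Gaussian noise, or the case $\Delta^2/L\to1$.

## Appendix

The letter $K$ denotes positive constants that may change from line to line. They do not depend on $n$, $p$, $g$, $c$ or $M$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Lemmas 6–8 assume (M).

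Let $\mathbf Z_I$ be the matrix with rows $z_i'$, $i\in I$. Put

$$\mathbf V_i=z_iz_i'-\mathbf I,\qquad \mathbf V_I=\sum_{i\in I}\mathbf V_i,\qquad h(\ell)=\ell\log(en/\ell).$$

The function $h$ increases on $[1,n]$, with $h(\ell)\geq\ell$ and $\binom n\ell\le e^{h(\ell)}$.

For fixed $\delta>0$, call $g$ *admissible* if $|g|\ge\delta n$ and $\mathbf S_y(g)$ is nonsingular. For such $g$ define

$$t_i=\begin{pmatrix}1\\ \mathbf S_y(g)^{-1/2}(y_i-m_y(g))\end{pmatrix},\qquad \mathbf B_g=\frac1{|g|}\sum_{i\in g}z_it_i',$$

$$\bar\xi_g=\frac1{|g|}\sum_{i\in g}\xi_i,\qquad \tau_g=\frac{c-q}{\sqrt{2q}}+\bar\xi_g .$$

Then $\|t_i\|^2=1+d_g(i)$ and $\sum_{i\in g}t_it_i'=|g|\,\mathbf I$. At level $\alpha$, the central limit theorem gives $\tau_g=u+\bar\xi_g+o(1)$.

**Lemma 6** *Fix $\eta\in(0,1)$. W.h.p., for all nonempty $I$,*

$$\|\mathbf Z_I\|^2\le K(p+h(|I|)),\qquad \|\mathbf V_I\|_F\le K\big(p\sqrt{|I|}+h(|I|)\big).\tag{3}$$

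*Further, w.h.p., for all admissible $g$, the matrix $\mathbf S(g)$ is nonsingular, $\|\mathbf B_g\|\le K$, and there are $r_i=r_i(g)\ge0$ such that for all $i$ and $c$*

$$(1-\eta)d_g(i)-r_i\ \le\ D_g(i)-c-\sqrt{2q}\,(\xi_i-\tau_g)\ \le\ (1+\eta+K\|\mathbf B_g\|^2)\,d_g(i)+r_i.\tag{4}$$

*Uniformly over admissible $g$,*

$$\sum_{i:\ r_i>\gamma\sqrt p}r_i=o(n)\quad\text{for every fixed }\gamma>0,\tag{5}$$

$$\log\det\mathbf S(g)=\log\det\mathbf S_y(g)+\sqrt{2q}\,\bar\xi_g+o(\sqrt p).\tag{6}$$

PROOF. Let $\mathbf G$ be an $\ell\times q$ standard Gaussian matrix, and let $s_1,\dots,s_q$ be the square roots of the eigenvalues of $\mathbf G'\mathbf G$. With probability at least $1-2e^{-t^2/2}$, all $s_j$ lie within $\sqrt q+t$ of $\sqrt\ell$ (Davidson and Szarek, 2001, Theorem II.13). Put

$$b_j=\big(|s_j-\sqrt\ell|-\sqrt q-2\big)_+ .$$

Then $\|b\|$ has median zero. It is also a 1-Lipschitz function of $\mathbf G$, because the vector of ordered singular values is 1-Lipschitz for the Frobenius norm. Gaussian concentration gives

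$$P(\|b\|>t)\le e^{-t^2/2}.\tag{7}$$

**Proof of (3)** Apply (7) to each $\mathbf Z_I$, with $\ell=|I|$ and $t^2=6h(\ell)$. The total failure probability is at most $\sum_\ell e^{-2h(\ell)}\le n(en)^{-2}$. The first bound follows.

We have $|s_j-\sqrt\ell|\le3\sqrt q+b_j$. If $\ell\ge q$, this gives

$$\|\mathbf V_I\|_F=\Big(\sum_j(s_j^2-\ell)^2\Big)^{1/2}\le2\sqrt\ell\,(3q+\|b\|)+18q^{3/2}+2\|b\|^2 .$$

If $\ell<q$, at most $\ell$ of the $s_j$ are nonzero, and $s_j\le4\sqrt q+b_j$. Hence $\|\mathbf V_I\|_F\le32q\sqrt\ell+2\|b\|^2+\ell\sqrt q$. Both cases give the second bound.

**Interaction between points** We claim that w.h.p., for all $g$ and all nonempty $I$,

$$\sum_{i\in I}\Big|\sum_{j\in g\setminus\{i\}}\langle\mathbf V_i,\mathbf V_j\rangle\Big|\le Kn\big(p\sqrt{|I|}+h(|I|)\big).\tag{8}$$

A standard Gaussian $w$ satisfies $Ee^{s(w^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. By diagonalization, $E\exp(|\langle\mathbf A,\mathbf V_j\rangle|/4)\le2e^{1/8}<e$ for symmetric $\mathbf A$ with $\|\mathbf A\|_F\le1$.

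For $\sigma\in\{-1,0,1\}^n$ put $\mathbf V_\sigma=\sum_i\sigma_i\mathbf V_i$. Conditionally on the points with $\sigma_i\ne0$, Markov's inequality shows that

$$\sum_{j:\ \sigma_j=0}|\langle\mathbf V_\sigma,\mathbf V_j\rangle|\le12n\|\mathbf V_\sigma\|_F\tag{9}$$

fails with probability at most $e^{-2n}$. Since $3^ne^{-2n}\to0$, w.h.p. (9) holds for all $\sigma$.

Given $I$ and $g$, let $\sigma_i$ be the sign of the $i$th inner sum in (8) for $i\in I$, and zero otherwise. We use the standard decoupling device (Vershynin, 2018, Section 6.1). If $U$ is a uniformly random subset of $\{1,\dots,n\}$, the left side of (8) equals

$$\sum_{j\in g}\sum_{i\ne j}\sigma_i\langle\mathbf V_i,\mathbf V_j\rangle=4E_U\sum_{j\in g\setminus U}\langle\mathbf V_{\sigma1_U},\mathbf V_j\rangle\le48n\max_U\|\mathbf V_{\sigma1_U}\|_F .$$

Each $\mathbf V_{\sigma1_U}$ has the form $\mathbf V_{I_1}-\mathbf V_{I_2}$ with $I_1,I_2\subset I$. So (3) proves (8).

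**The residual covariance matrix** Let $g$ be admissible. Write $\ell=|g|$, $\mathbf B=\mathbf B_g$, and

$$\mathbf R=\mathbf Z_g'\mathbf Z_g/\ell-\mathbf B\mathbf B',\qquad\mathbf H=\mathbf R-\mathbf I=\mathbf V_g/\ell-\mathbf B\mathbf B'.$$

By (3), $\|\mathbf B\|\le\|\mathbf Z_g\|/\sqrt\ell\le K$.

The matrix $\mathbf R$ is the residual covariance matrix of the regression of $z$ on $y$ over $g$. Thus $\ell\mathbf R=\mathbf G'\mathbf G$ for a standard Gaussian $\mathbf G$ with $\nu=\ell-k-1$ rows. Apply (7) with $t^2=2n$, and take a union bound over at most $2^n$ sets. W.h.p., for all admissible $g$, the eigenvalues $\lambda_j$ of $\mathbf R$ satisfy

$$\lambda_j\le K,\qquad(\lambda_j-1)^2\le K(p+b_j^2)/n,\qquad\sum_jb_j^2\le2n.\tag{10}$$

They are also bounded below. Suppose that $\|\mathbf Ga\|\le\theta\sqrt\ell$ for a unit vector $a$. By (10), $\|\mathbf G\tilde a\|\le2\theta\sqrt\ell$ for some $\tilde a$ in a fixed net of the sphere with $(K/\theta)^q=e^{o(n)}$ points. For each $\tilde a$ this has probability at most $(K\theta)^\nu$, which is below $e^{-2n}$ for a small fixed $\theta$. Hence w.h.p. $\lambda_j\ge1/K$ for all $j$ and all admissible $g$.

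Now $\det\mathbf S(g)=\det\mathbf S_y(g)\det\mathbf R>0$. Since $\mathbf B$ has rank at most $k+1$,

$$\log\det\mathbf R=\operatorname{tr}\mathbf H+O(\|\mathbf H\|_F^2)=\sqrt{2q}\,\bar\xi_g+O(1+p^2/n).$$

This proves (6). We also obtain from (10) that

$$0\preceq\mathbf H^2\mathbf R^{-1}\preceq K(p/n)\mathbf I+\mathbf Q_0,\quad\text{where }\mathbf Q_0\succeq0,\ \operatorname{tr}\mathbf Q_0\le K.\tag{11}$$

**Proof of (4) and (5)** Block inversion gives

$$D_g(i)=d_g(i)+(z_i-\mathbf Bt_i)'\mathbf R^{-1}(z_i-\mathbf Bt_i).$$

Use $\mathbf R^{-1}=\mathbf I-\mathbf H+\mathbf H^2\mathbf R^{-1}$ and $z_i'\mathbf V_gz_i=\langle\mathbf V_i,\mathbf V_g\rangle+\operatorname{tr}\mathbf V_g$. This yields

$$z_i'\mathbf R^{-1}z_i=c+\sqrt{2q}\,(\xi_i-\tau_g)-\langle\mathbf V_i,\mathbf V_g\rangle/\ell+z_i'(\mathbf B\mathbf B'+\mathbf H^2\mathbf R^{-1})z_i .$$

The two remaining terms satisfy

$$|2t_i'\mathbf B'\mathbf R^{-1}z_i|\le\eta(1+d_g(i))+\eta^{-1}\|\mathbf B'\mathbf R^{-1}z_i\|^2,$$

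$$0\le t_i'\mathbf B'\mathbf R^{-1}\mathbf Bt_i\le K\|\mathbf B\|^2(1+d_g(i)).$$

By (3) for single points, $\|z_i\|^2$ and $\|\mathbf V_i\|_F$ are at most $K(p+\log n)$. Together with (11), this proves (4) with

$$r_i=\frac1\ell\Big|\sum_{j\in g\setminus\{i\}}\langle\mathbf V_i,\mathbf V_j\rangle\Big|+z_i'\mathbf Qz_i+K\Big(1+\frac{(p+\log n)^2}{n}\Big).$$

Here $\mathbf Q=\mathbf Q_0+\mathbf B\mathbf B'+\eta^{-1}\mathbf R^{-1}\mathbf B\mathbf B'\mathbf R^{-1}$ is positive semidefinite with trace at most $K$. The last term of $r_i$ is $o(\sqrt p)$ by (M).

Let $I=\{i:r_i>\gamma\sqrt p\}$, and assume that it is nonempty. We have $\sum_{i\in I}z_i'\mathbf Qz_i\le\|\mathbf Z_I\|^2\operatorname{tr}\mathbf Q$, so (3) and (8) give

$$\sum_{i\in I}r_i\le o(\sqrt p)|I|+K\big(p\sqrt{|I|}+h(|I|)\big).$$

Now use

$$Kp\sqrt{|I|}\le\tfrac\gamma4\sqrt p\,|I|+K^2p^{3/2}/\gamma,\qquad h(|I|)\le|I|\log p+n/p .$$

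For large $p$ it follows that $\sum_{I}r_i\le\frac\gamma2\sqrt p\,|I|+O(p^{3/2}+n/p)$. The first term on the right is at most half of the left side. Thus $\sum_Ir_i=O(p^{3/2}+n/p)=o(n)$. ∎

Let $\mathcal J$ be the family of index sets $\{i:a<f(y_i)\le b\}$, where $f$ is a polynomial of degree at most 2 and $-\infty\le a<b\le\infty$. For Theorem 3 we add the set $C$ to it. These sets come from a class of bounded Vapnik–Chervonenkis dimension, so $|\mathcal J|\le n^K$.

Chebyshev's inequality gives $\sum_i\xi_i^2=n+o(n)$. Hence, w.h.p.,

$$\sum_{i\in I}|\xi_i|\le2\sqrt{n|I|}\quad\text{for all }I.\tag{12}$$

**Lemma 7** *Uniformly over $J\in\mathcal J$, $\tau\in\mathbb R$, and polynomials $f$ of degree at most 2 with $\sum_{i\in J}f(y_i)^2\le n$,*

$$\sum_{i\in J\cap N(\tau)}f(y_i)=\Phi(\tau)\sum_{i\in J}f(y_i)+o(n),\tag{13}$$

$$\sum_{i\in J\cap N(\tau)}\xi_i=-\varphi(\tau)|J|+o(n),\tag{14}$$

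$$\Big\|\sum_{i\in J\cap N(\tau)}f(y_i)z_i\Big\|=o(n).\tag{15}$$

PROOF. For each $J$, the vectors $(f(y_i))_{i\in J}$ form a linear space of bounded dimension. Fix an orthonormal basis of it. For a fixed bounded function $\psi$, Hoeffding's inequality and a union bound show that w.h.p.

$$\Big|\sum_{i\in J}a_i\big(\psi(\xi_i)-E\psi(\xi_i)\big)\Big|\le K\sqrt{\log n}$$

for all $J$ and all basis vectors $a$. Since $\xi_1$ is asymptotically standard Gaussian, (13) follows for fixed $\tau$. So does (14), after truncating $\xi_i$ at a large constant $A$. The truncation error is at most $\sum_i\xi_i^2/A$.

To obtain uniformity in $\tau$, cut the line into finitely many intervals of Gaussian measure below $\gamma$. W.h.p. each contains at most $\gamma n$ of the $\xi_i$. By the Cauchy–Schwarz inequality, the sums and main terms in (13) and (14) vary by $O(\sqrt\gamma\,n)$ within an interval. Let $\gamma\to0$.

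For (15), condition on the $z_i$ up to their signs. This fixes the at most $n^K$ sets $J\cap N(\tau)$, and we choose orthonormal bases for them as before. For independent symmetric signs and vectors $v_i$,

$$P\Big(\Big\|\sum_i\pm v_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i\|v_i\|^2}\Big)$$

(Pinelis, 1994, Theorem 3.5). So w.h.p. all basis vectors satisfy $\|\sum_ia_iz_i\|\le K\sqrt{\log n}\,\max_i\|z_i\|$. This is $o(\sqrt n)$ by (3). ∎

**Lemma 8** *Fix $M$ and put $J_M(g)=\{i:d_g(i)\le M\}$. Uniformly over admissible $g$ and all cutoffs,*

$$\big|J_M(g)\cap\big(g^+\ominus N(\tau_g)\big)\big|=o(n).$$

PROOF. Suppose that $i\in J_M(g)$, $r_i\le\gamma\sqrt p$ and $|\xi_i-\tau_g|>\gamma$. For large $p$, (4) shows that $D_g(i)-c$ has the sign of $\xi_i-\tau_g$. By (5) and (13), the other points of $J_M(g)$ number at most $\gamma n+o(n)$. Let $\gamma\to0$. ∎

PROOF. (Theorem 2) Let $g$ be an FPC with $|g|\ge\delta n$. It is admissible. Write $\tau=\tau_g$ and $C=J_M(g)$, where $M>k$ is for now an arbitrary constant. We have

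$$\sum_{i\in g}d_g(i)=k|g|,\tag{16}$$

so $|g\setminus C|\le k|g|/M$. Lemma 8 and (13) give

$$|g\ominus(C\cap N(\tau))|\le\frac{k|g|}M+o(n),\qquad\Big||g|-\Phi(\tau)|C|\Big|\le\frac{k|g|}M+o(n).\tag{17}$$

As $M$ is arbitrary, $\Phi(\tau)\ge\delta-o(1)$. Hence w.h.p. $\tau\ge-K$.

**The regression term vanishes** Split $\sum_{i\in g}z_it_i'$ into three parts.

- The sum over $C\cap N(\tau)$ has norm $o(n)$ by (15), since $\|t_i\|^2\le M+1$ on $C$.
- The correction from $C\cap N(\tau)$ to $C\cap g$ involves a set $I\subset C$ of $o(n)$ points. By (3) its norm is at most $K\sqrt n\sqrt{(M+1)|I|}=o(n)$.
- The sum over $g\setminus C$ has norm at most $\|\mathbf Z_{g\setminus C}\|\sqrt n$.

Therefore (3) gives $\|\mathbf B_g\|\le K\sqrt{(k/M)\log(eM/k)}+o(1)$. Since $M$ is arbitrary, $\|\mathbf B_g\|=o(1)$.

**Proof of (a)** Use (4) with $\eta=\epsilon/4$. The sets

$$J_1=\{i:M<d_g(i)\le\sqrt p\},\qquad J_2=\{i:\sqrt p<d_g(i)\le(1-\epsilon/2)L\}$$

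belong to $\mathcal J$. We show that each has at most $\epsilon n/2$ points.

If $i\in J_1$, $\xi_i\le\tau-3$ and $r_i\le\sqrt p$, then $D_g(i)-c\le-3\sqrt{2q}+3\sqrt p<0$. So $i\in g\setminus C$. By (5) and (13),

$$\Phi(\tau-3)|J_1|\le kn/M+o(n).$$

Since $\tau\geq-K$, we get $|J_1|\le\epsilon n/2$ for a sufficiently large constant $M$.

Put $v=(1-\epsilon/8)\sqrt{\log p}$. If $i\in J_2$, $\xi_i\le-v$ and $r_i\le\sqrt p$, then for large $p$

$$D_g(i)-c\le\sqrt{2q}\,(K-v)+(1-\epsilon/4)L+\sqrt p<0,$$

so $i\in g$. Let $\omega=P(\xi_1\le-v)$. Cramér's theorem states that $\omega/\Phi(-v)\to1$ for $v=o(q^{1/6})$ (Petrov, 1975, Ch. VIII). Hence $\omega\sqrt p\to\infty$, and in particular $n\omega\ge n^{2/3}$ for large $p$.

By the Chernoff bound, with probability at least $1-n^Ke^{-\epsilon n\omega/16}\to1$, every $J\in\mathcal J$ with $|J|\ge\epsilon n/2$ contains at least $\epsilon n\omega/4$ points with $\xi_i\le-v$. By (5), only $o(n/\sqrt p)$ points have $r_i>\sqrt p$. If $|J_2|\ge\epsilon n/2$, then (16) would give

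$$kn\ge\sqrt p\,\big(\epsilon n\omega/4-o(n/\sqrt p)\big).$$

This contradicts $\omega\sqrt p\to\infty$. Thus all but $\epsilon n$ points outside $C$ have $d_g(i)>(1-\epsilon/2)L$.

To pass to $d_C$, choose signal coordinates with $m_y(g)=0$ and $\mathbf S_y(g)=\mathbf I$. For unit vectors $a$, Lemma 8 and (13) give

$$|g|=\sum_{i\in g}(a'y_i)^2\ge\Phi(\tau)\sum_{i\in C}(a'y_i)^2-o(n).$$

By (17), $\Phi(\tau)|C|\ge(1-k/M)|g|-o(n)$. So for large $M$, the mean of $(a'y_i)^2$ over $C$ is at most $1+\epsilon/4$. Hence $\mathbf S_y(C)\preceq(1+\epsilon/4)\mathbf I$ and $\|m_y(C)\|\le2$. If $\|y_i\|^2>(1-\epsilon/2)L$ and $p$ is large, then

$$d_C(i)\ge\frac{(\|y_i\|-2)^2}{1+\epsilon/4}\ge(1-\epsilon)L.$$

**Proof of (b)** The first statement is (17) with $M\ge2k/\epsilon$. By (12), (14) and (17), applied with arbitrarily large $M$,

$$\bar\xi_g=-\varphi(\tau)/\Phi(\tau)+o(1).$$

At level $\alpha$ this means $\rho(\tau)=u+o(1)$, so $\tau=\zeta+o(1)$. By (13), $|N(\tau)\ominus N(\zeta)|=o(n)$. ∎

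PROOF. (Theorem 3) Choose signal coordinates with $m_y(C)=0$ and $\mathbf S_y(C)=\mathbf I$, so that $d_C(i)=\|y_i\|^2$. Fix $\eta\in(0,1/10)$ with $(1-5\eta)(1+\epsilon)\ge1+\epsilon/2$. Let $\mathcal G$ be the family of all $g$ with

$$|g|\ge\tfrac12\delta\,\Phi(\zeta-1)\,n,\quad\|m_y(g)\|^2\le k/\delta,\quad\delta\mathbf I\preceq\mathbf S_y(g)\preceq(1+\eta)\mathbf I,\quad\tau_g\ge\zeta-1 .$$

The lemmas apply to these sets with a smaller value of $\delta$. By (12), $\tau_g\le K$ on $\mathcal G$.

Since $g^0$ is nonrandom, $\tau_{g^0}=u+o(1)$, and $u>\zeta$. The bound on $m_y(g^0)$ follows from $\sum_{i\in C}\|y_i\|^2\le kn$. So w.h.p. $g^0\in\mathcal G$. We show that w.h.p. $g^+\in\mathcal G$ for all $g\in\mathcal G$ simultaneously.

**Points outside $C$** We claim that

$$\sum_{i\in g^+\setminus C}(1+\|y_i\|^2)=o(n).\tag{18}$$

By (2), it suffices to sum $\|y_i\|^2$ over the points $i\in g^+$ with $\|y_i\|^2\ge(1+\epsilon)L$. For large $p$, these satisfy $d_g(i)\ge(1-2\eta)\|y_i\|^2$ and $\sqrt{2q}\,\tau_g\le\eta\|y_i\|^2$. Since $D_g(i)\le c$, the lower bound in (4) yields

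$$(1-4\eta)\|y_i\|^2\le r_i-\sqrt{2q}\,\xi_i .$$

Points with $r_i\ge\eta\|y_i\|^2$ have $r_i>\sqrt p$, and they contribute $o(n)$ by (5).

All other points satisfy $-\sqrt{2q}\,\xi_i\ge(1-5\eta)\|y_i\|^2\ge(1+\epsilon/2)L$. Their contribution is at most

$$2\sqrt{2q}\sum_{i=1}^n|\xi_i|\,1\big[\xi_i\le-(1+\epsilon/2)\sqrt{\log p}\,\big],$$

which does not depend on $g$. We have $P(\xi_1\le-s)\le e^{-s^2/2}$ for $s>0$ (Laurent and Massart, 2000, Lemma 1). So this expression has expectation at most $Kn\sqrt{p\log p}\;p^{-(1+\epsilon/2)^2/2}=o(n)$. Markov's inequality proves (18).

**Points inside $C$** For fixed $A$, the points with $\|y_i\|^2\le A$ lie in $J_M(g)$, with a constant $M$ common to all $g\in\mathcal G$. At most $kn/A$ points of $C$ remain. Lemma 8 and (18) therefore give

$$|g^+\ominus(C\cap N(\tau_g))|=o(n).\tag{19}$$

By (2) and the Cauchy–Schwarz inequality, any $o(n)$ points of $C$ contribute $o(n)$ to $\sum(1+\|y_i\|^2)$. Combining this with (12)–(14), (18) and (19), we obtain

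$$|g^+|=\Phi(\tau_g)|C|+o(n),\qquad m_y(g^+)=o(1),\qquad\mathbf S_y(g^+)=\mathbf I+o(1),$$

$$\tau_{g^+}=\tau_g+u-\rho(\tau_g)+o(1).\tag{20}$$

The function $\tau+u-\rho(\tau)$ is increasing, and its value at $\zeta-1$ is strictly larger than $\zeta-1$. Thus w.h.p. $g^+\in\mathcal G$ for all $g\in\mathcal G$.

**Termination** All iterates lie in $\mathcal G$, so their covariance matrices are nonsingular by Lemma 6. Also $c>p$ for large $p$. The algorithm therefore reaches an FPC $g\in\mathcal G$. For this set, (20) gives $\rho(\tau_g)=u+o(1)$, that is, $\tau_g=\zeta+o(1)$. Now (19) and (13) complete the proof. ∎

PROOF. (Corollary 4) We apply the preceding results conditionally on the signal and the labels. The density of $y_i$ is bounded by 1. By uniform convergence of the empirical distribution function, w.h.p. all sets with at least $\delta n$ points have $\mathbf S_y(g)\ge1/K$.

**Classification** Fix a small $\epsilon$. Choose $A$ such that w.h.p. at most $\epsilon n$ points have $|w_i|>A$, and put $C_j'=\{i\in C_j:|w_i|\le A\}$. Let $g$ and $C$ be as in Theorem 2.

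On $C_j'$, the function $\sqrt{d_g}$ varies by at most a constant. So either $C_j'$ is disjoint from $C$, or $d_g$ is bounded on $C_j'$. In the latter case, the points of $C_j'\setminus C$ are among the $\epsilon n$ exceptions in Theorem 2(a). Hence $C$ differs in at most $2\epsilon n$ points from a union of components. By Theorem 2(b), and since $\epsilon$ is arbitrary, $g$ differs in $o(n)$ points from $C_1\cap N(\zeta)$, $C_2\cap N(\zeta)$ or $N(\zeta)$.

**Proof of (b)** The sets $C_1$, $C_2$ and $C_1\cup C_2$ w.h.p. have bounded kurtosis. For $C_1\cup C_2$, the second sum in (2) is empty.

Let $C=C_1$ or $C_2$, and let $\epsilon$ be small. Then w.h.p. every point in that sum has $|w_i|\ge\gamma\sqrt L$, for some fixed $\gamma>0$. The expected number of such points is at most $2ne^{-\gamma^2L/2}=o(n/L)$. So (2) holds, and Theorem 3 applies to all three sets.

**Proof of (a)** Suppose that $g$ is within $o(n)$ points of $C_1\cap N(\zeta)$. Then the empirical distribution of the signal over $g$ tends to $N(0,1)$, so $\mathbf S_y(g)\ge1-o(1)$. Take $\epsilon$ small, with $\Delta^2\le(1-2\epsilon)L$. The set $C$ above meets $C_1'$ and is disjoint from $C_2'$. But for all $i\in C_2'$,

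$$\sqrt{d_g(i)}\le\sqrt M+(1+o(1))(\Delta+2A)<\sqrt{(1-\epsilon)L}.$$

This contradicts Theorem 2(a). The set $C_2\cap N(\zeta)$ is excluded in the same way.

It remains to show that the iterates keep a fixed proportion of the data. For sets of any fixed proportion, $1/K\le\mathbf S_y(g)\le K(1+\Delta^2)$, so $\log\mathbf S_y(g)=o(\sqrt p)$. By (1) and (6),

$$\frac{\log T(g)}{\sqrt{2q}}=\kappa_n+u\log\frac n{|g|}+\bar\xi_g+o(1),\tag{21}$$

where $\kappa_n$ does not depend on $g$. Jensen's inequality gives

$$e^{\pm s\bar\xi_g}\le\frac1{|g|}\sum_{i=1}^ne^{\pm s\xi_i}=\frac n{|g|}\big(e^{s^2/2}+o(1)\big).$$

With $s=2/u$, this becomes

$$|\bar\xi_g|\le\frac u2\log\frac n{|g|}+\frac1u+o(1).\tag{22}$$

Put $\delta'=\frac12\delta^3e^{-4/u^2}$. Suppose that $|g^0|\geq\delta n$ and that $g^0,\dots,g^j$ all have at least $\delta'n$ points. At least half of the points of $g^j$ have $d_{g^j}(i)\le2$, and $\tau_{g^j}\ge-K$ by (22). Lemma 8 and (13) give $|g^{j+1}|\ge\delta''n$, with a constant $\delta''>0$ that does not depend on $j$.

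So $\mathbf S(g^{j+1})$ is nonsingular, and (21) and (22) apply to $g^{j+1}$. From $T(g^{j+1})\le T(g^0)$ we get

$$\log\frac n{|g^{j+1}|}\le3\log\frac1\delta+\frac4{u^2}+o(1),$$

and hence $|g^{j+1}|\ge\delta'n$. By induction, the algorithm reaches an FPC with at least $\delta'n$ points. The first statement of (a), with $\delta'$ in place of $\delta$, applies to it. ∎

PROOF. (Proposition 5) We minimize a variant of (1) that is adapted to changes of a single point. Volume arguments were used earlier by Dunagan and Vempala (2004) to bound the number of removed outliers.

Let $\ell_0=\lceil\delta'n\rceil$ with $\delta'<\delta$. For $g\subset C$ with $\ell=|g|\ge\ell_0$, define

$$\Lambda(g)=\log\det(\ell\,\mathbf S(g))-\sum_{j=1}^p\log(\ell-j),\qquad\Theta(g)=\Lambda(g)-\sum_{j=\ell_0+1}^{\ell}\log\frac{j-p-1}{j-c-1}.$$

By Bartlett's decomposition, $\Lambda(g)$ is distributed as a sum of independent variables $\log(\chi^2_{\ell-j}/(\ell-j))$, $j=1,\dots,p$. Its mean and variance are $O(p/n)$. In particular, $\Lambda(C)=o(1)$.

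For $0\le s\le\nu/4$, the identity $E(\chi^2_\nu)^{-s}=2^{-s}\Gamma(\nu/2-s)/\Gamma(\nu/2)$ and Taylor's formula give

$$\log E\exp\big(-s(\log\chi_\nu^2-E\log\chi_\nu^2)\big)\le Ks^2/\nu .$$

So for $|g|=\ell_0$ and $t=O(\sqrt p)$, we have $P(\Lambda(g)\le E\Lambda(g)-t)\le\exp(-\ell_0t^2/(Kp))$, with an absolute constant $K$. A union bound shows that w.h.p. all sets of size $\ell_0$ satisfy

$$\Theta(g)\ge-K\sqrt{p\log(e/\delta')}.$$

On the other hand,

$$\Theta(C)\le o(1)-(c-p)\sum_{j=\ell_0+1}^{|C|}\frac1j\le-(u-o(1))\sqrt{2p}\,\log(\delta/\delta').$$

For a small fixed $\delta'$, a minimizer $g$ of $\Theta$ therefore w.h.p. has size $\ell>\ell_0$.

By the rank one update formula for determinants, removing a point $i\in g$ or adding a point $i\in C\setminus g$ changes $\Theta$ by

$$\log\frac{\ell-1-D_g(i)}{\ell-1-c}\qquad\text{or}\qquad\log\frac{(\ell+1+D_g(i))(\ell-c)}{\ell(\ell+1)},$$

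respectively. Both changes are nonnegative. Hence $D_g(i)\le c$ on $g$, and $D_g(i)>c$ on $C\setminus g$.

Minimality also gives $\Lambda(g)\le\Lambda(C)$, so $\log\det\mathbf S(g)\le-p^2/(2n)+o(1)$. Put $a=\det\mathbf S(g)^{-1/p}$ and $\theta=c/(pa)$. Since $p^{-1/2}=o(p/n)$, we have $1-\theta\ge(1-o(1))\,p/(2n)$.

Finally, let $i\notin C$ and condition on the points of $C$, which determine $g$. By Minkowski's determinant inequality, for $s>0$,

$$Ee^{-sD_g(i)}\le\det(\mathbf I+2s\mathbf S(g)^{-1})^{-1/2}\le(1+2sa)^{-p/2}.$$

Choosing $1+2sa=1/\theta$ in Markov's inequality gives

$$P(D_g(i)\le c)\le e^{-p(1-\theta)^2/4}\le p^{-9/4+o(1)}.$$

There are at most $p^{3/2}$ such points. So w.h.p. all of them are outliers with respect to $g$, and $g$ is an FPC. ∎
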